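\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\N}[1]{\mathcal N_{#1}}
\newcommand{\I}[1]{\mathcal I_{#1}}

\begin{document}
\title{The Size of the Intersection in\\ Subsampled Spectral Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A subsampled spectral gradient method can compute its Barzilai--Borwein coefficient on the intersection of two consecutive samples. We determine how large this intersection must be for the spectral step to be eventually accepted and for the convergence to be R-linear. For regularized convex losses with condition number $\kappa$ and curvature kurtosis $K$, the critical size is $(1+o(1))\log\kappa/\log\frac{K}{K-1}$ as $\kappa\to\infty$. This size is sufficient in every dimension and is already necessary in dimension three. For least squares with Gaussian features the critical size is exactly two. If the intersection is a fixed mini-batch, it rises to $(6+4\sqrt2+o(1))n$ in dimension $n$. When the method fails, the optimality gap returns infinitely often to the level of the nonmonotone line search tolerance, although the samples grow geometrically.
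\end{abstract}

\section{Introduction}
We study spectral gradient methods for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),\qquad f(x)=\E f_j(x),\qquad f_j(x)=h_j(x)+\tfrac\lambda2\|x\|^2,
\end{equation}
where $h_1,h_2,\dots$ are independent, identically distributed convex losses. Regularized least squares and logistic regression are the standard examples.

Bellavia, Krklec Jerinki\'c and Malaspina \cite{BKM} combined the Barzilai--Borwein step \cite{BB} with growing samples and the nonmonotone line search of \cite{LF}. Their variant SG\_I\_3 computes the spectral coefficient on the intersection of two consecutive samples. This requires no additional gradients, but the component gradients on the intersection must be stored. They enforce one common index, and suggest a fixed mini-batch when storage is limited. Their theory uses the coefficient only through its safeguards, so it does not depend on the intersection. Its linear rate needs R-linearly decreasing line search tolerances $\zeta_k$, whereas the experiments use $\zeta_k=100k^{-1.1}$. They leave the unbounded sample case for future work.

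We ask how many common indices the method needs in that case. The gradient estimates become exact in the limit, but the coefficient is always computed from $m$ indices. Let $m^*(K,\kappa)$ be the smallest size from which on the spectral step is eventually accepted and the convergence is R-linear, on all problems with kurtosis at most $K>1$ and condition number at most $\kappa$. These terms are defined in Section 2. With $\ell(K)=\log\frac K{K-1}$, our main result is
\begin{equation}\label{main}
\lim_{\kappa\to\infty}\frac{m^*(K,\kappa)}{\log\kappa}=\frac1{\ell(K)} .
\end{equation}
The proof of the sharp lower bound needs very large $\kappa$, so we also prove the explicit estimates
\begin{equation}\label{explicit}
\frac{\log(\kappa/9)}{2\ell(K)}\le m^*(K,\kappa)\le\left\lceil\max\Big\{12K,\frac{\log(4\kappa)}{\ell(K)}\Big\}\right\rceil .
\end{equation}
For least squares with Gaussian features we show that two common indices always suffice, while one fails on ill-conditioned problems. On the same class a fixed mini-batch needs about $11.66\,n$ indices.

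Stochastic Barzilai--Borwein steps are analyzed in \cite{Tan,RBB,slises}, and overlapping samples are used for L-BFGS updates in \cite{BNT}. The closest work is \cite{RBB}, where the coefficient is computed on a separate subsample. There the step is damped in inverse proportion to the size of that subsample, and the proofs need a damping factor of the order of the inverse condition number. Here the step is not damped. We are not aware of earlier lower bounds on the size of the curvature sample.

For exact coefficients on quadratics, convergence is proved in \cite{Raydan}, R-linear rates in \cite{DL,LS}, and the sharp worst-case factor in \cite{YY}. Open sets on which the convergence is not superlinear are constructed in \cite{LJH} for $n\ge4$. Our sufficient condition extends the induction over eigencomponents of \cite{Raydan,DL,LS} to random coefficients. Expected logarithms and the arcsine law are used for independent random steps in \cite{Kal,AP}, and our explicit lower bound adapts this idea. The sharp lower bound combines the two-dimensional recurrence of \cite{BB} with negative moment estimates of the kind used in stochastic persistence \cite{Ben}.

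Section 2 describes the method. Section 3 proves global convergence and a criterion for R-linear convergence. Section 4 determines the critical sizes.

\section{The Method}
We assume that $0<\lambda\le1$, that each $h_j$ is convex and twice continuously differentiable, and that $\E|h_j(0)|<\infty$. We also assume that $h_j$ comes with a matrix $Q_j$ and a number $L_j$ such that $\E L_j^2<\infty$ and, for all $x$,
$$
\|\nabla^2h_j(x)\|\le L_j,\qquad \|Q_j\|\le L_j,\qquad \|\nabla h_j(x)-Q_jx\|\le L_j .
$$
This covers least squares and logistic regression for data with finite fourth moments. Let $x_*$ be the minimizer of $f$, and put
$$
S_j=\nabla^2h_j(x_*),\qquad S=\E S_j,\qquad A=\nabla^2f(x_*)=\lambda I+S .
$$
The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, and $x^{(i)}$ is the $i$-th coordinate of $x$ in a corresponding orthonormal basis. The \emph{condition number} is $\kappa=\lambda_n/\lambda$. The \emph{kurtosis} is at most $K$ if
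$$
\E(u^tS_ju)^2\le K(u^tSu)^2\qquad\text{for all }u\in\R^n .
$$
For least squares this is the usual fourth moment condition on the features.

We write $f_{\mathcal J}$ for the mean of the $f_j$ over a list of indices $\mathcal J$. We fix $c_1\in(0,1)$, $\tau>1$ and $N_k=\lceil\tau^kN_0\rceil$. The tolerances $\zeta_k>0$ are summable and satisfy $\zeta_{k+1}/\zeta_k\to1$, so they decay more slowly than any geometric sequence. The first iteration uses $N_0$ new indices and $\sigma_0=1$.

\begin{alg}\label{alg}($k$-th iteration, $k\ge1$)
\begin{enumerate}\itemsep0pt
\item Draw a list $\I k$ of $m$ indices from $\N{k-1}$, uniformly with replacement.
\item Form $\N k$ from the indices in $\I k$ and $N_k$ new ones. Set $g_k=\nabla f_{\N k}(x_k)$.
\item Set $s=x_k-x_{k-1}$, $y=\nabla f_{\I k}(x_k)-\nabla f_{\I k}(x_{k-1})$ and $\sigma_k=s^ty/s^ts$.
\item If $s=0$ or $\sigma_k\notin[\sigma_{\min},\sigma_{\max}]$, reset $\sigma_k=1$.
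\item Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\dots$ such that $t_k=\alpha_k/\sigma_k$ satisfies
$$f_{\N k}(x_k-t_kg_k)\le f_{\N k}(x_k)-c_1t_k\|g_k\|^2+\zeta_k .$$
\item Set $x_{k+1}=x_k-t_kg_k$.
\end{enumerate}
\end{alg}

For $m=1$ this is SG\_I\_3 with unbounded samples, using backtracking as in the implementation of \cite{BKM}. In the \emph{fixed variant}, step 1 is replaced by $\I k=\I{}$, a set of $m$ indices drawn once. For that variant, probabilities are conditional on the losses in $\I{}$.

By convexity the quotient in step 3 is at least $\lambda$. We take wide safeguards: $\sigma_{\min}\le\lambda$, and every theorem is stated for all sufficiently large $\sigma_{\max}$.

The method is \emph{stable} on a problem if, from every $x_0$ and almost surely, $\alpha_k=1$ for all large $k$ and $x_k\to x_*$ R-linearly. A run \emph{stalls} if
$$
0<\limsup_{k\to\infty}\frac{f(x_k)-f(x_*)}{\zeta_k}<\infty .
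$$
A run that stalls does not converge R-linearly.

We put $e_k=x_k-x_*$ and let $\F_k$ be the $\sigma$-field generated by all draws before iteration $k$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

\section{Global Convergence}
The results of this section hold for both variants. We first collect the properties of the samples. Let $L=\lambda+\E L_j+1$ and
$$\omega_j(\delta)=\sup_{\|x-x_*\|\le\delta}\|\nabla^2h_j(x)-S_j\|.$$
By dominated convergence, $\E\omega_j(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{sampling}
The following statements hold almost surely.
\begin{enumerate}\itemsep0pt
\item[(i)] For large $k$, the mean of $\lambda+L_j$ over $\N k$ is at most $L$.
\item[(ii)] $\sup_x\|\nabla f_{\N k}(x)-\nabla f(x)\|/(1+\|x\|)\to0$ R-linearly.
\item[(iii)] Given $\eta>0$ and $r_0>\tau^{-1/2}$, there is a neighborhood of $x_*$ on which, for large $k$,
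$\|\nabla f_{\N k}(x)-A(x-x_*)\|\le\eta\|x-x_*\|+r_0^k$.
\item[(iv)] The empirical law of the $S_j$ over $\N k$ converges weakly to the law of $S_1$. For rational $\delta>0$, the mean of $\omega_j(\delta)$ over $\N k$ tends to $\E\omega_1(\delta)$.
\end{enumerate}
\begin{proof}
Number the indices in the order in which they are drawn, and let $\varphi_j$ be a square integrable function of the $j$-th loss. Its mean over $\N k$ is $\E\varphi_1+O(kN_k^{-1/2})$. For the new indices this follows from Chebyshev's inequality and the Borel--Cantelli lemma. The old indices contribute $o(N_k^{-1/2})$, since there are at most $m$ of them, $\varphi_j=o(\sqrt j)$ and $j=O(N_k)$. Applying this to $L_j$, $\nabla f_j(x_*)$, $S_j$, $\omega_j(\delta)$ and a countable family of bounded test functions gives (i), (iii) and (iv).

For (ii), write $\nabla h_j(x)=Q_jx+\psi_j(x)$. The linear part is covered by the same estimate. The function $\psi_j$ is bounded by $L_j$ and is $2L_j$-Lipschitz. For $r<1$ and $\|x\|>r^{-k}$ it contributes $O(r^k)$ to the quotient. In the remaining ball take an $r^k$-net of $O(r^{-2nk})$ points. The mean over the new indices deviates by more than $r^k$ somewhere on the net with probability $O(r^{-(2n+2)k}\tau^{-k})$. This is summable for $r$ close to 1.
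\end{proof}
\end{lemma}

\begin{thm}\label{global}
There are constants $\underline t,c,C>0$ such that almost surely, for all large $k$,
$$
\underline t\le t_k\le1/\lambda,\qquad f(x_k)-f(x_*)\le C\zeta_k,\qquad
\|e_k\|^2\le c\zeta_k\ \Rightarrow\ \alpha_k=1 .
$$
In particular, almost every run with $\alpha_k<1$ infinitely often stalls.
\begin{proof}
For large $k$ the gradient $\nabla f_{\N k}$ is $L$-Lipschitz, so every step $t\le2(1-c_1)/L$ is accepted. We can take $\underline t=\min\{1/\sigma_{\max},(1-c_1)/L\}$.

By Lemma \ref{sampling}(ii), the gradient error on the segment $[x_k,x_{k+1}]$ is eventually at most $\delta_k=r^k(1+\|e_k\|)$ for some $r<1$. Let $\Delta_k=f(x_k)-f(x_*)$. The line search condition gives
$$
\Delta_{k+1}\le\Delta_k-c_1t_k\|g_k\|^2+t_k\|g_k\|\delta_k+\zeta_k
\le\Delta_k-c\|\nabla f(x_k)\|^2+C\delta_k^2+\zeta_k .
$$
By strong convexity, $\|\nabla f(x_k)\|^2\ge2\lambda\Delta_k\ge\lambda^2\|e_k\|^2$. Hence $\Delta_{k+1}\le(1-c)\Delta_k+2\zeta_k$ for large $k$. Dividing by $\zeta_{k+1}$ proves the second statement.

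The value $\alpha_k=1$ is accepted whenever $L\|g_k\|^2\le2\lambda^2\zeta_k$. Since $\|g_k\|\le L\|e_k\|+\delta_k$, the third statement follows. Thus $\alpha_k<1$ implies $\Delta_k\ge c\zeta_k$ for large $k$.
\end{proof}
\end{thm}

For a unit vector $u$, define the limiting coefficient
$$
\sigma(u)=\lambda+\frac1m\sum_{j=1}^mu^tS_ju .
$$
In the fixed variant we put $\sigma(u)=u^t\nabla^2f_{\I{}}(x_*)u$, which is not random.

\begin{thm}\label{criterion}
Suppose that for some $\theta\in(0,1]$ and $\beta\in(0,1)$,
\begin{equation}\label{crit}
\E\Big|1-\frac{\lambda_i}{\sigma(u)}\Big|^\theta\le\beta^\theta
\qquad\text{whenever }\|u\|=1,\ u^tAu\ge\lambda_i .
\end{equation}
Let $\max\{\beta,\tau^{-1/2}\}<r<1$. Then the method is stable, and $\|e_k\|=O(r^k)$ almost surely.
\begin{proof}
Fix $b\in(\beta,r)$ and $r_0\in(\tau^{-1/2},r)$. The expectation in \eqref{crit} is continuous in $u$. By compactness there is $\varepsilon>0$ such that its maximum over the pairs with $u^tAu\ge\lambda_i-\varepsilon$ is less than $b^\theta$. Call $i$ \emph{good} at iteration $k$ if $g_{k-1}\ne0$ and $u=g_{k-1}/\|g_{k-1}\|$ satisfies this inequality.

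When $x_{k-1}$ and $x_k$ are within $\delta$ of $x_*$, the quotient in step 3 differs from $\lambda+\frac1m\sum_{\I k}u^tS_ju$ by at most $\frac1m\sum_{\I k}\omega_j(\delta)$. The function $|1-\lambda_i/\sigma|^\theta$ is bounded and uniformly continuous for $\sigma\ge\lambda$, and weak convergence is uniform over bounded equicontinuous families. By Markov's inequality, the quotient exceeds $\sigma_{\max}$ with conditional probability at most $C/\sigma_{\max}$. Since $x_k\to x_*$, Lemma \ref{sampling}(iv) gives, for large $k$,
\begin{equation}\label{cond}
\E\big[\,|1-\lambda_i/\sigma_k|^\theta\mid\F_k\big]\le b^\theta\qquad\text{for every good }i .
\end{equation}

Write $g_k=Ae_k+d_k$, so that $e_{k+1}^{(i)}=(1-t_k\lambda_i)e_k^{(i)}-t_kd_k^{(i)}$. For any $\eta>0$ we eventually have
\begin{equation}\label{lin}
\|d_k\|\le\eta\|e_k\|+r_0^k .
\end{equation}
If $i$ is not good, then $\varepsilon(g_{k-1}^{(i)})^2\le\lambda_n\sum_{l<i}(g_{k-1}^{(l)})^2$. This gives $|e^{(i)}_{k-1}|\le C\sum_{l<i}|e^{(l)}_{k-1}|+C\|d_{k-1}\|$, and we apply the recursion twice. In both cases,
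$$
|e_{k+1}^{(i)}|\le\mathbf 1_{\{i\text{ good}\}}|1-t_k\lambda_i||e_k^{(i)}|
+C\sum_{l<i}|e_{k-1}^{(l)}|+C(\|d_k\|+\|d_{k-1}\|).
$$
For $\delta,w\in(0,1)$ let $\Phi(e)=\sum_iw^i|e^{(i)}|^\theta$ and $V_k=\Phi(e_k)+\delta\Phi(e_{k-1})$. Note that $\sum_iw^i\sum_{l<i}|e^{(l)}|^\theta\le nw\Phi(e)$. Given $\delta$, we choose first $w$ and then $\eta$ so small that
\begin{equation}\label{lyap}
V_{k+1}\le\sum_{i\text{ good}}|1-t_k\lambda_i|^\theta w^i|e_k^{(i)}|^\theta+2\delta V_k+Cr_0^{\theta k}.
\end{equation}
We fix $\delta$ such that $b^\theta+2\delta\le r^\theta$ and $a:=\max\{r,1-\underline t\lambda\}^\theta+2\delta<1$.

Take $k_0$ large. Replace $V_k$ by $0$ as soon as $\F_k$ shows that \eqref{cond}, \eqref{lin} or a statement of Theorem \ref{global} has failed at some index $\ge k_0$. The probability that this ever happens tends to $0$ as $k_0\to\infty$. It therefore suffices to prove $V_k=O(r^{\theta k})$ for the modified sequence. Put $z_k=c\zeta_k^{\theta/2}$ with $c$ small. For $k>k_0$ we have $V_k\le Cz_k$ and the following two properties.

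(a) With conditional probability at least $1-(b/r)^\theta$, we have $V_{k+1}\le aV_k+Cr_0^{\theta k}$. Indeed, by \eqref{cond}, with this probability $|1-\lambda_i/\sigma_k|\le r$ for the largest good $i$. Then $\underline t\lambda\le t_k\lambda_l\le1+r$ for all good $l$, whatever $\alpha_k$ is. If no index is good, the inequality is immediate.

(b) If $V_k\le z_k$, the step is not shortened, so $\E[V_{k+1}\mid\F_k]\le r^\theta V_k+Cr_0^{\theta k}$.

By (a), with conditional probability bounded below, a fixed number of iterations leads to an index with $V_k\le z_k/4$. From that index on, consider
$$U_k=r^{-\theta k}(V_k+C'r_0^{\theta k}),\qquad C'=C/(r^\theta-r_0^\theta),$$
stopped when $V_k>z_k$. By (b) it is a nonnegative supermartingale. For large $k_0$ we have $C'r_0^{\theta k}\le z_k/4$, and $r^{-\theta k}z_k$ is increasing. By the maximal inequality, with probability at least $1/2$ the sequence is never stopped and stays bounded.

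Hence $\PP(V_l=O(r^{\theta l})\mid\F_k)\ge c$ for all $k>k_0$, and L\'evy's zero--one law shows that this event is almost sure. Finally, $\|e_k\|^2=o(\zeta_k)$ gives $\alpha_k=1$ for large $k$.
\end{proof}
\end{thm}

\section{Size of the Intersection}
Theorems \ref{upper} and \ref{cheb} below prove \eqref{explicit}, and Theorems \ref{upper} and \ref{sharp} prove \eqref{main}. We then turn to Gaussian features and to the fixed variant.

\subsection{A Sufficient Size}

\begin{thm}\label{upper}
Let the kurtosis be at most $K$, and let $m\ge\max\{12K,\log(4\kappa)/\ell(K)\}$. Then \eqref{crit} holds with $\theta=1$ and $\beta=1-\lambda_1/(8\lambda_n)$. In particular, Algorithm \ref{alg} is stable.
\begin{proof}
Fix $u$ and put $q=u^tSu$, $\rho=\lambda+q$ and $W=\rho/\sigma(u)$. We first show that $\E W\le3/2$. If $q=0$, then $W=1$. Otherwise $V=u^tS_ju/q$ is nonnegative, with mean $1$ and second moment at most $K$.

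We use Bennett's comparison \cite{Bennett}. Let $\tilde V$ equal $K$ with probability $1/K$, and $0$ otherwise. For $s\ge0$, the quadratic that agrees with $e^{-sv}$ at $v=0$ and is tangent to it at $v=K$ is convex and dominates $e^{-sv}$ on $[0,\infty)$. Hence $\E e^{-sV}\le\E e^{-s\tilde V}$. Since $1/\sigma=\int_0^\infty e^{-s\sigma}ds$, we get
$$
\E W\le\E\frac{\rho}{\lambda+qY/\nu},\qquad Y\sim\mathrm{Binomial}(m,1/K),\quad\nu=m/K .
$$
For $Y=0$ the fraction is at most $\kappa$. For $Y\ge1$ it is at most $\frac\lambda\rho+\frac q\rho\frac\nu Y$ by convexity, and
$$
\frac1Y\le\frac1{Y+1}+\frac3{(Y+1)(Y+2)} .
$$
The right side has expectation at most $1/\nu+3/\nu^2$. Therefore
$$\E W\le1+3K/m+\kappa e^{-m\ell(K)}\le3/2.$$

As $\E W^{-1}=1$, the Cauchy--Schwarz inequality gives
$$
(\E|1-W|)^2\le\E W\cdot\E\frac{(1-W)^2}W=\E W(\E W-1)\le\frac34 .
$$
For $t=\lambda_i/\rho\in[\lambda_1/\lambda_n,1]$ we obtain $\E|1-tW|\le1-t+t\,\E|1-W|\le1-t/8$.
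\end{proof}
\end{thm}

\subsection{An Explicit Lower Bound}
Both lower bounds use losses $h_j(x)=\frac12\xi_jx^tSx$ with $S$ diagonal and positive definite. Given $1<K'<K$ and $\kappa>1$, we take
\begin{equation}\label{xi}
\xi_j=U_j\big(\kappa^{-3}+(1-\kappa^{-3})K'B_j\big).
\end{equation}
Here $B_j$ is Bernoulli with mean $1/K'$. The variable $U_j$ is independent of $B_j$ and uniform on a subinterval of $[\frac12,\frac32]$ centered at $1$, chosen so that $\E U_j^2\le K/K'$. Then $\E\xi_j=1$, and the kurtosis is at most $K$.

Let $X$ be the mean of $m$ copies of $\xi_j$. It has a bounded density, and $X\le2K$. We call the event that all $m$ variables $B_j$ vanish a \emph{miss}. A miss has probability $p=e^{-m\ell(K')}$ and implies $X\le2\kappa^{-3}$. Outside a miss, $X$ has a density bounded by $Cm$, where $C$ depends only on the law of $U_j$.

Put $q(g)=g^tSg/g^tg$. A \emph{model sequence} is a sequence $\{\bar g_k\}$ of vectors with nonzero coordinates, adapted to a filtration $\{\F_k\}$, such that from some deterministic index $k_0>m$ on,
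\begin{equation}\label{model}
\bar g_{k+1}^{(i)}=\Big(1-\frac{\lambda_i}{\bar\sigma_k}\Big)(1+\delta_{i,k})\bar g_k^{(i)},\qquad
\bar\sigma_k=\lambda+q(\bar g_{k-1})X_k,\qquad|\delta_{i,k}|\le k^{-2}.
\end{equation}
The variable $X_k$ is $\F_{k+1}$-measurable, independent of $\F_k$ and distributed as $X$.

\begin{lemma}\label{reduction}
Suppose that every model sequence is almost surely unbounded. Then Algorithm \ref{alg} stalls almost surely from every $x_0$ with nonzero coordinates.
\begin{proof}
We have $x_{k+1}=(I-t_kA_k)x_k$, where $A_k=\lambda I+\bar\xi_kS$ and $\bar\xi_k$ is the mean of the $\xi_j$ over $\N k$. Given $\F_k$ and $\I k$, the variable $\bar\xi_k$ has a density and $t_k$ lies in a countable set. So almost surely no coordinate ever vanishes.

The safeguards are inactive, and $\sigma_k=\lambda+q(g_{k-1})\hat X_k$, where $\hat X_k$ is the mean of the $\xi_j$ over $\I k$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the conditional distribution function of $\hat X_k$ almost surely converges to that of $X$, uniformly and R-linearly. Enlarge the filtration by independent uniform variables and use the quantile coupling. Since the variables are bounded, this gives $X_k$ as in \eqref{model} with $\hat X_k-X_k\to0$ R-linearly.

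Put $\bar g_k=Ax_k$. Then $A_k-A$ and $\sigma_k-\bar\sigma_k$ tend to zero R-linearly. The conditional densities of the $\bar\sigma_k$ are uniformly bounded, so $|\bar\sigma_k-\lambda_i|\ge k^{-2}$ for large $k$. Hence \eqref{model} holds for all large $k$ with $\alpha_k=1$.

For any $k_0>m$, follow $\bar g_k$ until \eqref{model} first fails, and from that step on use \eqref{model} with $\delta_{i,k}=0$. The result is a model sequence, so it is unbounded. Since $Ax_k\to0$, a failure must occur. Thus $\alpha_k<1$ infinitely often, and Theorem \ref{global} applies.
\end{proof}
\end{lemma}

\begin{thm}\label{cheb}
Let $m<\log(\kappa/9)/(2\ell(K))$. There is a quadratic problem, with kurtosis at most $K$ and condition number at most $\kappa$, on which Algorithm \ref{alg} stalls almost surely from almost every $x_0$.
\begin{proof}
Choose $K'$ so that $p>3/\sqrt\kappa$, and note that $\kappa>9$. Let $\psi$ be the increasing affine map from $[\frac1{\kappa\lambda},\frac1{2\lambda}]$ onto $[-1,1]$. Choose the $\lambda_i$ so that the numbers $\psi(1/\lambda_i)$ are the zeros of the Chebyshev polynomial $T_n$. Then
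$$
\det(I-A/\sigma)=\frac{T_n(\psi(1/\sigma))}{T_n(\psi(0))},\qquad
\log|T_n(\psi(0))|\le n\log\frac{\sqrt\kappa+\sqrt2}{\sqrt\kappa-\sqrt2}\le\frac{4n}{\sqrt\kappa}.
$$
On a miss we have $\lambda/\bar\sigma_k\ge1-1/\kappa$. Hence $\psi(1/\bar\sigma_k)\ge3$, and the numerator is at least $\frac12e^{1.7n}$.

For $\delta<1$ the set $\{|T_n|<\delta\}$ lies in $[-1,1]$ and has length at most $\pi\delta$. Since $q\ge\lambda$, the conditional density of $\bar\sigma_k$ is bounded independently of $n$. So the negative part of $\log|T_n(\psi(1/\bar\sigma_k))|$ has conditional mean bounded independently of $n$. For large $n$,
$$
\E\big[\log|\det(I-A/\bar\sigma_k)|\mid\F_k\big]\ge(1.7p-4/\sqrt\kappa)\,n-C\ge1 .
$$
The conditional variances are bounded in $k$. By the strong law for martingales, $\prod_i|\bar g_k^{(i)}|\to\infty$, and Lemma \ref{reduction} applies.
\end{proof}
\end{thm}

\subsection{The Sharp Lower Bound}
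The last proof needs misses of frequency about $\kappa^{-1/2}$. We now show that frequency $\kappa^{-1+o(1)}$ is enough. We use one small eigenvalue and two large ones. A miss amplifies the first gradient component. Undoing this quickly requires a long step, which occurs when the other two components are both small. We show that this happens too rarely.

Fix $\ell'>\ell(K)$. Choose $K'\in(1,K)$ and $\varepsilon\in(0,\frac1{20})$ with $\ell(K')\le(1-3\varepsilon)\ell'$. For large $m$ put
$$
\kappa=e^{\ell'm},\qquad\lambda=1/\kappa,\qquad A=\mathrm{diag}(3\lambda,\,m^{-1/10},\,1),
$$
and use \eqref{xi}. Then $p\ge\kappa^{-(1-3\varepsilon)}$. In this subsection constants do not depend on $m$, and asymptotic notation refers to $m\to\infty$, uniformly in $k$ and in the state.

For a model sequence define $\phi_{i,k}=|1-\lambda_i/\bar\sigma_k|$ and
$$
w_k=\frac{|\bar g_k^{(3)}|}{|\bar g_k^{(1)}|},\qquad
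v_k=\frac{|\bar g_k^{(2)}|}{|\bar g_k^{(1)}|^{1-\varepsilon}|\bar g_k^{(3)}|^\varepsilon},\qquad
\hat w_k=\min\{1,w_k\},\quad\hat v_k=\min\{1,v_k\}.
$$
Up to factors $1+O(1/m)$, step $k$ multiplies $w_k$ and $v_k$ by
\begin{equation}\label{mult}
\frac{|\bar\sigma_k-\lambda_3|}{|\bar\sigma_k-\lambda_1|}\qquad\text{and}\qquad
\frac{|\bar\sigma_k-\lambda_2|}{|\bar\sigma_k-\lambda_1|^{1-\varepsilon}|\bar\sigma_k-\lambda_3|^\varepsilon}.
\end{equation}
To separate the steps that nearly annihilate a component, put $R_{i,k}=\max\{1,m^{-1.1}/\phi_{i,k}\}$ for $i=2,3$. Since $\bar\sigma_k\le3K$,
\begin{equation}\label{onestep}
R_{2,k}\,v_{k+1}/v_k\ge m^{-2},\qquad R_{3,k}\,w_{k+1}/w_k\ge m^{-2}.
\end{equation}
For $i=2,3$ and $s\le1/2$, the event $\phi_{i,k}<s$ excludes a miss, requires $q(\bar g_{k-1})\ge c\lambda_i$, and confines $\bar\sigma_k$ to an interval of length at most $3\lambda_is$. Its conditional probability is therefore at most $Cms$. At most one of $R_{2,k},R_{3,k}$ exceeds $1$, so $\PP(R_{2,k}R_{3,k}>t\mid\F_k)\le Cm^{-0.1}/t$ for $t\ge1$.

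Consider a block of $T=\lceil\log^4m\rceil$ steps, relabeled $0,\dots,T-1$. Let $\E_0$ and $\PP_0$ be conditional on the history before the block, and put $R_i=\prod_{k<T}R_{i,k}$. The tail bound gives
\begin{equation}\label{excess}
\E_0(R_2R_3)^{1-\varepsilon/2}\le(1+Cm^{-0.1})^T\le2 .
\end{equation}
The next lemma shows that the middle component recovers when it is small.

\begin{lemma}\label{recover}
There is a random variable $\Xi\ge0$, with $\E_0\Xi^s=O(m^{-s'})$ for all fixed $s,s'>0$, such that
$$1/\hat v_T\le R_2\big(e^{2\sqrt m}+\Xi/\hat v_0\big).$$
\begin{proof}
If $v_j\ge e^{-\sqrt m}$ for some $0\le j\le T$, then \eqref{onestep} gives $R_2v_T\ge e^{-2\sqrt m}$. So assume $v_j<e^{-\sqrt m}$ throughout the block, and put $G=R_2v_T/v_0$. We always have $G\ge m^{-2T}$.

Let $\mathcal B$ be the event that $|X_k-1|>m^{-0.45}$ somewhere in the block. By Hoeffding's inequality, $\PP_0(\mathcal B)\le2Te^{-cm^{0.1}}$. If some $\bar\sigma_k\le e^{-m^{1/4}}$, then \eqref{mult} and \eqref{onestep} give $G\ge e^T$. We exclude these two cases until the end of the proof.

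\emph{The recurrence.} As $v_j$ is small, $q(\bar g_j)=w_j^2/(1+w_j^2)+O(e^{-\sqrt m})$. Thus for $1\le k<T$ there is $X_k'=X_k+O(1/m)$ with
$$
\bar\sigma_k=\frac{X_k'w_{k-1}^2}{1+w_{k-1}^2},\qquad
\phi_{1,k}=1+O(1/m),\qquad
\phi_{3,k}=\frac{|w_{k-1}^{-2}+1-X_k'|}{X_k'} .
$$
For $Z_k=\log w_k$ this gives
\begin{equation}\label{rec}
\begin{aligned}
Z_{k+1}&=Z_k-2Z_{k-1}+\eta_k,\\
\eta_k&=\log|1+w_{k-1}^2(1-X_k')|-\log X_k'+O(1/m).
\end{aligned}
\end{equation}
Let $M=m^{1/5}$ and $z_j=Z_j/\log M$. Call $j$ \emph{high} if $z_j>1$, and \emph{low} otherwise. If $k-1$ is low, then $\eta_k=O(m^{-0.05})$. If $k-1$ is high, then $\phi_{3,k}\le2M^{-2}$, so $z_{k+1}\le z_k-2+o(1)$.

For $0\le j\le T-2$ define the score $\Gamma_j=\log_M(R_{2,j+1}v_{j+2}/v_{j+1})$. By \eqref{onestep}, every score is at least $-10$, and $\log_MG\ge\sum_j\Gamma_j-10$. A high index has $\phi_{2,j+1}=1+o(1)$, so $\Gamma_j\ge2\varepsilon-o(1)$. For a low index, $\phi_{3,j+1}=(1+o(1))M^{-2z_j}$, and $\lambda_2/\bar\sigma_{j+1}$ is within a constant factor of $M^{-1/2-2\min\{z_j,0\}}$. Also $R_{2,j+1}\phi_{2,j+1}\ge M^{-5.5}$. Treating the ranges $z_j>0$, $z_j<-\frac12$ and $-\frac12\le z_j\le0$ in turn, we get
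\begin{equation}\label{score}
\Gamma_j\ge\max\{0,-1.9z_j-\tfrac12\}-6\cdot\mathbf 1_{\{-1/2\le z_j\le0\}}-o(1)\qquad\text{for low }j .
\end{equation}

\emph{Low runs after a high index.} Let $j-1$ be high and $j$ low, with $1\le j\le T-5$. Then $D=z_j-z_{j+1}\ge2-o(1)$, so $z_{j+1}\le-1+o(1)$. By \eqref{rec},
$$
z_{j+2}=-z_j-D+o(1),\qquad z_{j+3}=D-3z_j+o(1).
$$
If $j+2$ is low, then $z_{j+4}=3D-z_j+o(1)>1$. So the run of low indices starting at $j$ has length at most four.

At most one of its values lies in $[-\frac12,0]$. Indeed, $z_{j+1}$ does not, and for $z_j$, $z_{j+2}$, $z_{j+3}$ this requires, respectively,
$$z_j\in[-\tfrac12,0],\qquad z_j\le-\tfrac32+o(1),\qquad z_j\ge\tfrac23-o(1).$$
Moreover $z_{j+1}+z_{j+2}\le-4+o(1)$, which gives $z_{j+1}\le-5+o(1)$ if $j+2$ is high. By \eqref{score}, the total score of the run is at least $7.6-1-6-o(1)>4\varepsilon$.

\emph{The initial low run.} Let $l\le T-1$ be maximal such that $0,\dots,l-1$ are low. If $l\ge4$, then \eqref{rec} gives $Z_{l-1}+Z_{l-3}+2Z_{l-4}=o(1)$. These three values of $Z$ are at most $\log M$, so all are $O(\log m)$. The roots of $t^2-t+2$ have modulus $\sqrt2$. Solving \eqref{rec} backwards therefore gives, for $0\le j\le l-4$,
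\begin{equation}\label{back}
|Z_j|+|Z_{j+1}|\le C\sum_{i=j+1}^{l-4}2^{-(i-j)/2}|\eta_i|+C2^{-(l-j)/2}\log m .
\end{equation}
Hence $|z_j|,|z_{j+1}|,|z_{j+2}|\le1/8$, except for a bounded number of final indices of the run. Over the other indices, the product of the $\phi_{2,j+1}$ is $1-O(TM^{-1/4})$. The product of the $\phi_{3,j+1}$ telescopes to a ratio of two values of $w$, up to a factor $1+o(1)$, and is at most $2M^{1/4}$. So the initial run has score at least $-C$, which is also true if $l<4$. Adding all scores,
\begin{equation}\label{gain}
\log_MG\ge\varepsilon(T-l)-C .
\end{equation}

\emph{A long initial run is unlikely.} Let $\mathcal L$ be the event that we are in the present case and $l>T/2$. On $\mathcal L$, \eqref{back} gives $Z_j=o(1)$ for $j\le T/3$. Then $\eta_j=(2+o(1))(1-X_j)+O(1/m)$ for $1\le j\le T/3$. Put $h=\lceil\log^2m\rceil$. Using \eqref{back} again, for $1\le k\le T/4$,
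\begin{equation}\label{linger}
|2Z_{k-1}-\eta_k|=|Z_k-Z_{k+1}|\le C\sum_{i=1}^h2^{-i/2}|X_{k+i}-1|+C/m .
\end{equation}
By Markov's inequality there is a constant $C_1$ such that the right side is at most $C_1m^{-1/2}$ with probability at least $1/2$. The value $Z_{k-1}$ is $\F_k$-measurable. By the Berry--Esseen theorem, with conditional probability at least $c$ we have $|1-X_k|\ge C_1m^{-1/2}$ and $(1-X_k)Z_{k-1}\le0$. These two events are conditionally independent, and together they contradict \eqref{linger}. Taking values of $k$ spaced $h+1$ apart, we obtain $\PP_0(\mathcal L)\le e^{-c\log^2m}$.

By \eqref{gain}, $G\ge m^{-C}$ on $\mathcal L$, and $G\ge e^T$ if $l\le T/2$. So the lemma holds with $\Xi=m^{2T}\mathbf 1_{\mathcal B}+m^C\mathbf 1_{\mathcal L}+e^{-T}$.
\end{proof}
\end{lemma}

\begin{thm}\label{sharp}
Let $K>1$ and $\ell'>\ell(K)$. For all large $m$ there is a quadratic problem in three variables, with kurtosis at most $K$ and condition number $e^{\ell'm}$, on which Algorithm \ref{alg} stalls almost surely from almost every $x_0$.
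\begin{proof}
We show that the model sequences of the problem above are unbounded.

There is $c_0>0$ such that $w_{k-1}\le c_0$ implies $\bar\sigma_k\le1/4$, and then $w_{k+1}\ge2w_k$ by \eqref{mult}. In a block, let $j$ be the last index with $w_j>c_0$. All steps from $j+2$ on at least double $w$, and \eqref{onestep} controls steps $j$ and $j+1$. If there is no such index, all steps but the first at least double $w$. In both cases,
\begin{equation}\label{wbound}
1/\hat w_T\le m^5R_3\,(1+2^{-T}/\hat w_0).
\end{equation}
Put $\theta=1-\varepsilon$. By \eqref{excess} and \eqref{wbound},
$$\E_0\,\hat w_T^{-\theta}\le\tfrac12\hat w_0^{-\theta}+2m^5.$$
Next we multiply the bound of Lemma \ref{recover} by $1/\hat w_T\le2m^5R_3/\hat w_0$. By H\"older's inequality and \eqref{excess}, $\E_0(R_2R_3\Xi)^\theta=O(m^{-6})$. Hence
$$
\E_0(\hat v_T\hat w_T)^{-\theta}\le\tfrac12(\hat v_0\hat w_0)^{-\theta}+e^{3\sqrt m}\,\hat w_0^{-\theta}.
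$$
We iterate these two inequalities along each residue class modulo $T$. The initial conditional moments are finite by \eqref{onestep} and \eqref{excess}. For every $j\ge k_0$ we get
$$
\limsup_{k\to\infty}\E\big[(\hat v_k\hat w_k)^{-\theta}\mid\F_j\big]\le e^{4\sqrt m}.
$$

Let $q_k=q(\bar g_k)\in[2\lambda,1]$ and $d=\min\{1,\max_{i=2,3}|\bar g_k^{(i)}/\bar g_k^{(1)}|\}$. Then $q_k\ge c\lambda_2d^2$ and $\hat v_k\hat w_k\le d^{2-\varepsilon}$. Therefore $q_k^{-(1-2\varepsilon)}\le Cm(\hat v_k\hat w_k)^{-\theta}$. By Fatou's lemma, the variable
$$Y=\liminf_{k\to\infty}\frac1k\sum_{l=k_0}^kq_l^{-(1-2\varepsilon)}$$
satisfies $\E[Y\mid\F_j]\le e^{5\sqrt m}$ for every $j\ge k_0$. Letting $j\to\infty$ gives $Y\le e^{5\sqrt m}$ almost surely.

Now consider the first component. On a miss, $\phi_{1,k}\ge3/2$. Outside a miss, $\bar\sigma_k$ has conditional density at most $Cm/q_{k-1}$. The negative part of $\log|1-3\lambda/s|$ has integral at most $C\lambda\log\kappa$ over $s\in(0,3K]$. Since $\lambda/q_{k-1}\le1$,
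$$
\E[\log\phi_{1,k}\mid\F_k]\ge p\log\tfrac32-Cm^2(\lambda/q_{k-1})^{1-2\varepsilon}.
$$
For fixed $m$ the conditional variances are bounded. The strong law for martingales gives
$$
\limsup_{k\to\infty}\frac1k\log|\bar g_k^{(1)}|\ge\kappa^{-(1-3\varepsilon)}\log\tfrac32-Cm^2e^{5\sqrt m}\kappa^{-(1-2\varepsilon)} .
$$
This is positive for large $m$, because $\kappa^\varepsilon=e^{\varepsilon\ell'm}$. Lemma \ref{reduction} completes the proof.
\end{proof}
\end{thm}

\subsection{Gaussian Features}
Let $h_j(x)=\frac12(a_j^tx-b_j)^2$, where $a_j\sim N(0,S)$ with $S$ positive definite. The label $b_j$ is a linear function of $a_j$ plus independent centered Gaussian noise, possibly zero. Here $K=3$, but the critical size does not grow with $\kappa$.

\begin{thm}\label{gauss}
(i) If $m\ge2$, Algorithm \ref{alg} is stable for every $n$, $S$ and $\lambda$.

(ii) There is an absolute constant $\kappa_0$ with the following property. If $m=1$, $\kappa\ge\kappa_0$, the label noise is nonzero, and $\lambda_n$ differs from the reset value $1$, then Algorithm \ref{alg} stalls almost surely from every $x_0$.
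\begin{proof}
We have $\sigma(u)=\lambda+qX$, with $q=u^tSu$ and $X\sim\chi_m^2/m$.

(i) If $u^tAu\ge\lambda_i$, then $t=(\lambda_i-\lambda)/q\in[0,1]$ and
$$
\E\log|1-\lambda_i/\sigma(u)|<\E\log|X-t|-\E\log X=:\Psi(t).
$$
It suffices to prove $\Psi\le0$ on $[0,1]$. In that case each pair $(i,u)$ has $\E|1-\lambda_i/\sigma(u)|^\theta<1$ for small $\theta$. This persists for nearby $u$ and smaller $\theta$, so compactness gives \eqref{crit}.

Let $a=m/2$, so that $G=aX$ has the Gamma$(a)$ law. Integration by parts gives $\E[G\varphi'(G)]=\E[(G-a)\varphi(G)]$ for $\varphi(G)=(z-G)^{-1}$ and $\operatorname{Im}z>0$. Hence $H(z)=\E(z-G)^{-1}$ satisfies
$$zH'(z)=1+(a-1-z)H(z).$$
As a solution of this equation, $H$ extends analytically across $(0,\infty)$. There $\operatorname{Re}H(y)$ is the derivative of $\E\log|G-y|$, and
$$(y^{1-a}e^y\operatorname{Re}H(y))'=y^{-a}e^y>0.$$
So $\Psi'$ changes sign at most once, from negative to positive. Since $\Psi$ is continuous and $\Psi(0)=0$, it remains to check $\Psi(1)\le0$.

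For $m=2$ the variable $X$ is exponential. With Euler's constant $\gamma$, direct integration gives
$$
\Psi(1)=\gamma-e^{-1}\Big(\gamma+\sum_{l\ge1}\frac1{l\cdot l!}\Big)<-0.11 .
$$
For $m\ge3$, Stirling's bounds give $\E|X-1|=2a^{a-1}e^{-a}/\Gamma(a)\le\sqrt{4/(\pi m)}$ and $-\E\log X=\log a-\Gamma'(a)/\Gamma(a)\le\frac1m+\frac1{3m^2}$. By Jensen's inequality,
$$\Psi(1)\le\frac12\log\frac4{\pi m}+\frac1m+\frac1{3m^2}<-0.05 .$$

(ii) Let $Z$ be standard normal, $v=q/(\lambda_n-\lambda)\le1$ and $\delta=1/(\kappa-1)$. Then
$$
\E\log|1-\lambda_n/\sigma(u)|=\E\log|1-vZ^2|-\E\log(\delta+vZ^2).
$$
The right side is continuous in $v\in[0,1]$. As $\delta\downarrow0$ it increases to $+\infty$ if $v=0$, and otherwise to $2\E\log|Z-v^{-1/2}|-2\E\log|Z|$. This limit is positive, since $|Z-v^{-1/2}|$ is stochastically strictly larger than $|Z|$. By compactness, the right side is positive on $[0,1]$ for $\kappa\ge\kappa_0$. Arguing as in (i), we find $\theta\in(0,1)$ with $\max_u\E|1-\lambda_n/\sigma(u)|^{-\theta}<1$. Since $\lambda_n\ne1$, resets do not destroy this inequality for large $\sigma_{\max}$.

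Put $\mu_k=1-\lambda_n/\sigma_k$ and $\tilde\mu_k=\max\{|\mu_k|,k^{-2}\}$. The label noise ensures $g_{k-1}\ne0$. By the Vapnik--Chervonenkis inequality for half-spaces, the conditional distribution function of the quotient in step 3 differs from that of $\sigma(u)$, $u=g_{k-1}/\|g_{k-1}\|$, by an R-linearly vanishing amount. As a function of that quotient, $\tilde\mu_k^{-\theta}$ has total variation $O(k^2)$. Using also the conditional Borel--Cantelli lemma, we have for all large $k$
\begin{equation}\label{three}
\E[\tilde\mu_k^{-\theta}\mid\F_k]\le1,\qquad\tilde\mu_k=|\mu_k|,\qquad\|g_k-Ae_k\|\le D_k .
\end{equation}
Here $D_k=N_k^{-1/2}+\|\nabla^2f_{\mathcal J_k}-A\|+\|\nabla f_{\mathcal J_k}(x_*)\|$, and $\mathcal J_k$ is the set of new indices. Thus $D_k$ is independent of $\F_k$, and $\E D_k\le CN_k^{-1/2}$.

Fix $k_0$. Let $\mathcal E$ be the event that $e_k\to0$, and that \eqref{three} and $\alpha_k=1$ hold for all $k\ge k_0$. By Theorem \ref{global}, it suffices to show $\PP(\mathcal E)=0$.

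Let $k\ge k_0$ and $\Pi_l=\mu_{k+1}\cdots\mu_l$. Apply the maximal inequality to $\prod_{i=k+1}^l\tilde\mu_i^{-\theta}$, stopped when the first relation in \eqref{three} fails, and Markov's inequality to $\sum_{l>k}D_l$. Given $\F_{k+1}$, with probability at least $1/2$ either $\mathcal E$ fails or
$$\inf_{l>k}|\Pi_l|\ge4^{-1/\theta}\quad\text{and}\quad\sum_{l>k}D_l\le CN_k^{-1/2}.$$
On $\mathcal E$ we have $|e_{l+1}^{(n)}-\mu_le_l^{(n)}|\le D_l/\lambda$. Dividing by $|\Pi_l|$ and summing shows that the displayed bounds force $|e_{k+1}^{(n)}|\le C_2N_k^{-1/2}$, for a constant $C_2$.

On the other hand, given $\F_k$, $\I k$ and the new features, the $n$-th coordinate of $e_k-g_k/\sigma_k$ is Gaussian. Its variance is at least $c/N_k$ with probability at least $1/2$. So its modulus exceeds $C_2N_k^{-1/2}$ with conditional probability at least some $c'>0$. Hence $\PP(\mathcal E\mid\F_k)\le1-c'/2$ for all $k\ge k_0$, and $\PP(\mathcal E)=0$ by L\'evy's zero--one law.
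\end{proof}
\end{thm}

\subsection{A Fixed Mini-Batch}
We will use the following result.
\begin{lemma}\cite{Sil}\label{wishart}
Let $z_1,\dots,z_m$ be independent $N(0,I_n)$ vectors. If $n\to\infty$ and $m/n\to\rho\in(1,\infty)$, the smallest eigenvalue of $\frac1m\sum_jz_jz_j^t$ tends in probability to $(1-\rho^{-1/2})^2$.
\end{lemma}

\begin{thm}
Let $B=\nabla^2f_{\I{}}(x_*)$. The fixed variant is stable whenever $2B-A$ is positive definite. For least squares with Gaussian features, let $n\to\infty$ and $m/n\to\rho\in(1,\infty)$. The following statements hold with probability tending to one over the mini-batch.
\begin{enumerate}\itemsep0pt
\item[(i)] If $\rho>6+4\sqrt2$, the fixed variant is stable, whatever $S$ and $\lambda$ are.
\item[(ii)] If $\rho<6+4\sqrt2$, take $b_j=0$ and $A=aI$, where $a$ is large enough in terms of $\rho$ and is not a power of two. There is an open cone of starting points from which the fixed variant stalls, with probability tending to one as $N_0\to\infty$.
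\end{enumerate}
\begin{proof}
If $2B-A$ is positive definite and $u^tAu\ge\lambda_i$, then $0<\lambda_i/\sigma(u)<2$. Compactness gives \eqref{crit}.

For Gaussian features, $2B-A=\lambda I+S^{1/2}(2W-I)S^{1/2}$, where $W$ is the matrix in Lemma \ref{wishart}. The inequality $(1-\rho^{-1/2})^2>1/2$ is equivalent to $\rho>6+4\sqrt2$. This proves (i).

In case (ii), with probability tending to one $B$ has an eigenvalue below $a/2$ and is not a multiple of $I$. Choose a unit vector $u$ such that $a/\sigma(u)$ exceeds $2$ and is not a power of two. With $A_k=\nabla^2f_{\N k}$,
$$x_{k+1}=(1-t_ka)x_k-t_k(A_k-A)x_k .$$
As long as the directions of the iterates and gradients are close to $\pm u$, we have $|1-t_ka|\ge c$ for every possible $\alpha_k$. The line through $x_k$ then turns by $O(\|A_k-A\|)$ in one step. Moreover $\sum_k\|A_k-A\|\to0$ in probability as $N_0\to\infty$.

So if the direction of $x_0$ is close enough to $u$, all directions stay close to $\pm u$, with probability tending to one. In that case every step with $k\ge1$ and $\alpha_k=1$ increases $\|x_k\|$. Since $x_k\ne0$ and $x_k\to0$, we have $\alpha_k<1$ infinitely often, and the run stalls.
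\end{proof}
\end{thm}

\section{Conclusions}
The size of the intersection decides whether the subsampled spectral step converges linearly on its own or is held at the level of the line search tolerance. Under a kurtosis bound the critical size is asymptotically $\log\kappa/\ell(K)$, with no dependence on the dimension. It is the size at which the worst-case probability of sampling no curvature falls to about $1/\kappa$. For Gaussian least squares two common indices are enough, provided they are redrawn at every iteration. A fixed mini-batch needs, in the worst case, a size proportional to the dimension.

These results are asymptotic in the iteration count, and we have not tested them numerically. We do not know the lower order terms in \eqref{main}, or the critical size in dimension two.

\end{document}
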